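\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\nbU}{\mathcal{U}}
\newcommand{\nbB}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\hu}{\widehat u}
\newcommand{\tgG}{\widetilde\gamma_G}
\newcommand{\tgF}{\widetilde\gamma_{F^*}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }
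\DeclareMathOperator{\prox}{prox}

\title{A short convergence proof for generalized\\ primal--dual proximal splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clason, Mazurenko, and Valkonen extended the Chambolle--Pock method to saddle-point problems with a smooth coupling term that need not be convex--concave. We derive its weak, $O(1/N)$, and linear convergence from two short lemmas. Their weak convergence theorem offers two alternative hypotheses. Under one of them we prove it in full and remove a continuity assumption. Under the other it is false as stated: we prove that all weak limit points are critical, and give an example in which they fill a circle. We also recover their linear rate, and their $O(1/N)$ rate after correcting one step length bound.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces, let $G:X\to\overline\R$ and $F^*:Y\to\overline\R$ be proper, convex, and lower semicontinuous, and let $K\in C^1(X\times Y)$. A pair $u=(x,y)$ is \emph{critical} for the problem
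\[
  \min_{x\in X}\max_{y\in Y}\ G(x)+K(x,y)-F^*(y)
\]
if $-K_x(u)\in\partial G(x)$ and $K_y(u)\in\partial F^*(y)$. Clason, Mazurenko, and Valkonen \cite{CMV} compute such pairs by \emph{generalized primal--dual proximal splitting}. We state the method with constant $\sigma$ and $\omega$, as it is used in all of their convergence theorems.

\begin{algorithm}[GPDPS]\label{alg}
From $u^0=(x^0,y^0)$ and parameters $\tau_i,\sigma,\omega>0$, compute for $i\ge0$
\begin{align*}
  x^{i+1}&=\prox_{\tau_iG}\bigl(x^i-\tau_iK_x(x^i,y^i)\bigr),\\
  \bar x^{i+1}&=x^{i+1}+\omega(x^{i+1}-x^i),\\
  y^{i+1}&=\prox_{\sigma F^*}\bigl(y^i+\sigma K_y(\bar x^{i+1},y^i)\bigr).
\end{align*}
\end{algorithm}

Their main result \cite[Theorem 6.1]{CMV} asserts weak convergence to a critical point. Besides growth conditions at one critical point $\hu$, it assumes (i) a continuity property of $K_{yx}$, and one of the following:
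\begin{enumerate}[label=(ii\alph*),leftmargin=3.2em,itemsep=0pt]
\item $\nabla K$ is weak-to-strong continuous;
\item $\nabla K$ is weak-to-weak continuous, and the growth conditions also hold at all weak limit points of the iterates.
\end{enumerate}
We prove the assertion under (iib), with the same constants and without (i). Under (iia) we prove less than is asserted, because the assertion is false: all weak limit points are critical, but there may be more than one. See Theorem~\ref{thm:weak} and Proposition~\ref{prop:spiral}. The two rate theorems of \cite{CMV}, one of them corrected, follow from the same lemmas.

The proof is simpler than the original in three respects.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item The basic estimate is a sum of the assumed inequalities at two consecutive iterates. No implicit reformulation, testing parameters, or abstract convergence theorem are needed.
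\item Locality follows from the nonexpansiveness of $2\prox_{\tau_i G}-I$. It bounds the single point $2x^{i+1}-x^i$, and thereby both $x^{i+1}$ and $\bar x^{i+1}$. Two fixed neighborhoods replace the iteration-dependent ones of \cite[Section 5]{CMV}.
\item We keep two Taylor remainders that are discarded in \cite{CMV}. They turn out to be summable, and this makes the weak limit unique. Neither a variable-metric Opial lemma nor the Brezis--Crandall--Pazy lemma is used.
\end{enumerate}

\paragraph{Related literature.}
For bilinear $K$, Algorithm~\ref{alg} is due to Chambolle and Pock \cite{CP}, and He and Yuan \cite{HY} identified it as a proximal point method in a suitable metric. Couplings linear in $y$ were treated in \cite{V14,CMV19}. The analysis in \cite{CMV} rests on the testing framework of \cite{V20}. We take from \cite{CMV} the assumptions, the iteration-dependent metric, and the use of the three-point condition to absorb the remainders. Valkonen \cite{V21} later simplified this theory with Bregman divergences, but for methods with a different dual step; see \cite[Remark 1]{V21}. For Algorithm~\ref{alg} with general $K$, we know of no proof other than that of \cite{CMV}.

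Our passage to the limit adapts classical arguments of Minty \cite{Minty} and Opial \cite{Opial}. For a version of the latter with pointwise convergent metrics, see \cite{CV}. Our main counterexample is a variant of the ``Mexican hat'' of \cite{AMA}. Spiraling discrete iterations have recently been constructed in \cite{BL,Tao}; the additional requirement here is the three-point condition.

\paragraph{Organization.}
Section~\ref{sec:ass} states the assumptions. Sections~\ref{sec:step} and~\ref{sec:local} contain one lemma each, and Section~\ref{sec:conv} deduces the convergence theorems. The counterexamples in Section~\ref{sec:ex} are not used in the proofs.

\section{Notation and assumptions}\label{sec:ass}

We write $u=(x,y)$, $u'=(x',y')$, $z=(z_x,z_y)$, and so on, and $\B(x,r)$ for a closed ball. An inequality involving a subdifferential is meant for all of its elements. Weak limit points and weak continuity are understood sequentially. We use two textbook facts about a proper, convex, lower semicontinuous function $g$ \cite{BC}. First, $\prox_g=(I+\partial g)^{-1}$ and $2\prox_g-I$ are everywhere defined and nonexpansive. Second, if $w_k\in\partial g(v_k)$, $v_k\wto v$, and $w_k\to w$, then $w\in\partial g(v)$.

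Throughout, we fix a critical point $\hu=(\hx,\hy)$, radii $\rho_x,\rho_y>0$, and a product neighborhood $\nbU\subset\B(\hx,\rho_x)\times\B(\hy,\rho_y)$ of $\hu$. The next two assumptions regroup \cite[Assumptions 3.1 and 3.2]{CMV}.

\begin{assumption}[smoothness]\label{ass:smooth}
On $\nbU$, the second partial derivatives $K_{yx}$ and $K_{xy}=K_{yx}^*$ exist, and their norms are at most $R_K>0$. For some $L_x(y),L_y(x),L_{yx}\ge0$ and all $u,u'\in\nbU$,
\begin{gather*}
  \norm{K_x(x',y)-K_x(u)}\le L_x(y)\norm{x'-x},\qquad
  \norm{K_y(x,y')-K_y(u)}\le L_y(x)\norm{y'-y},\\
  \norm{K_{yx}(x',y)-K_{yx}(u)}\le L_{yx}\norm{x'-x}.
\end{gather*}
\end{assumption}

For $u,z\in\nbU$ we define the Taylor remainders
\begin{equation}\label{eq:pq}
\begin{aligned}
  p(u;z)&:=K_y(z_x,y)-K_y(u)+K_{yx}(u)(x-z_x),\\
  q(u;z)&:=K_x(x,z_y)-K_x(u)+K_{xy}(u)(y-z_y).
\end{aligned}
\end{equation}

\begin{assumption}[growth and three-point conditions]\label{ass:growth}
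There are $\gamma_G,\gamma_{F^*},\xi_x,\xi_y\in\R$, $\lambda_x,\lambda_y\ge0$, and $\theta_x,\theta_y>0$ such that for $z=\hu$ and all $u,u'\in\nbU$,
\begin{subequations}\label{eq:growth}
\begin{align}
  &\ip{\partial G(x)+K_x(z)}{x-z_x}\ge\gamma_G\norm{x-z_x}^2,\label{eq:ga}\\
  &\ip{\partial F^*(y)-K_y(z)}{y-z_y}\ge\gamma_{F^*}\norm{y-z_y}^2,\label{eq:gb}\\
  &\ip{K_x(x',z_y)-K_x(z)}{x-z_x}+\xi_x\norm{x-z_x}^2
    \ge\theta_x\norm{p(u;z)}-\tfrac{\lambda_x}2\norm{x-x'}^2,\label{eq:gc}\\
  &\ip{K_y(u)-K_y(x,y')+K_y(z)-K_y(z_x,y)}{y-z_y}+\xi_y\norm{y-z_y}^2\notag\\
  &\hspace{17em}\ge\theta_y\norm{q(u';z)}-\tfrac{\lambda_y}2\norm{y-y'}^2.\label{eq:gd}
\end{align}
\end{subequations}
\end{assumption}

When we require \eqref{eq:growth} at another point $z$, the variables $u,u'$ still range over $\nbU$. This is how (iib) is used in the proof of \cite[Theorem 6.1]{CMV}, where the conditions at a weak limit point are evaluated at the iterates.

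Finally, we fix $0<\delta<\mu<1$ and put $\tgG:=\gamma_G-\xi_x$ and $\tgF:=\gamma_{F^*}-\xi_y$. The parameters of each theorem in Section~\ref{sec:conv} will satisfy
\begin{subequations}\label{eq:rules}
\begin{gather}
  \omega=(1+2\sigma\tgF)^{-1}\le1,\qquad
  \tau_{i+1}^{-1}=\omega(\tau_i^{-1}+2\tgG),\qquad \tau_i\le\tau_0,\label{eq:update}\\
  \tau_0(\lambda_x+3L_{yx}\rho_y)\le\delta,\qquad
  \sigma\Bigl(\frac{R_K^2\tau_0}{1-\mu}+\lambda_y\Bigr)\le1,\label{eq:bounds}\\
  \theta_x\ge\omega^{-1}\rho_y,\qquad\theta_y\ge\omega\rho_x.\label{eq:theta}
\end{gather}
\end{subequations}
Assumptions~\ref{ass:smooth} and~\ref{ass:growth} and the rules \eqref{eq:rules} are in force in Sections~\ref{sec:step} and~\ref{sec:local}.

\section{A one-step estimate}\label{sec:step}

For $u^i\in\nbU$, let $A_i:=K_{yx}(u^i)$ and
\[
  M_i:=\begin{pmatrix}\tau_i^{-1}I&-A_i^*\\-A_i&(\omega\sigma)^{-1}I\end{pmatrix},\qquad
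  Q_i(u):=\tfrac12\ip{M_iu}{u}=\frac{\norm x^2}{2\tau_i}+\frac{\norm y^2}{2\omega\sigma}-\ip{A_ix}{y}.
\]
Young's inequality and $\tau_i\le\tau_0/\omega$ give
\begin{equation}\label{eq:coercive}
  Q_i(u)\ge\frac{\delta}{2\tau_i}\norm x^2+\frac{\beta}{2\omega}\norm y^2
  \qquad\text{for}\qquad\beta:=\frac1\sigma-\frac{R_K^2\tau_0}{1-\delta}.
\end{equation}
By the second bound in \eqref{eq:bounds},
\begin{equation}\label{eq:beta}
  \beta>\lambda_y\qquad\text{and}\qquad\beta\ge\frac{\mu-\delta}{(1-\delta)\sigma}.
\end{equation}
We abbreviate $\Delta u=(\Delta x,\Delta y):=u^{i+1}-u^i$.

\begin{lemma}\label{lem:step}
Suppose that $\nbU$ contains $u^{i+1}$ and the segment from $u^i$ to $(\bar x^{i+1},y^i)$. Let \eqref{eq:growth} hold at some $z\in\nbU$, with the same $\tgG,\tgF$ as at $\hu$. Then, with the constants $\theta_x,\theta_y,\lambda_x,\lambda_y$ belonging to $z$,
\begin{equation}\label{eq:step}
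\begin{aligned}
  &Q_i(u^i-z)-\omega^{-1}Q_{i+1}(u^{i+1}-z)\\
  &\quad\ge\frac12\Bigl(\frac\delta{\tau_i}-\lambda_x-3L_{yx}\norm{y^{i+1}-z_y}\Bigr)\norm{\Delta x}^2
    +\frac{\beta-\lambda_y}{2\omega}\norm{\Delta y}^2\\
  &\qquad+\bigl(\theta_x-\omega^{-1}\norm{y^{i+1}-z_y}\bigr)\norm{p(u^{i+1};z)}
    +\bigl(\omega^{-1}\theta_y-\norm{x^{i+1}-z_x}\bigr)\norm{q(u^i;z)}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $z=0$, and write $p:=p(u^{i+1};0)$ and $q:=q(u^i;0)$. By \eqref{eq:pq},
\begin{equation}\label{eq:expand}
\begin{aligned}
  K_x(x^i,0)-K_x(u^i)&=q-A_i^*y^i,\\
  K_y(u^{i+1})-K_y(0,y^{i+1})&=A_{i+1}x^{i+1}-p,\\
  K_y(\bar x^{i+1},y^i)-K_y(x^{i+1},y^i)&=\omega A_i\Delta x+e,
\end{aligned}
\end{equation}
where the last line defines $e$. Since $\omega\le1$,
\[
  \norm e=\Bigl\|\int_1^{1+\omega}\bigl(K_{yx}(x^i+s\Delta x,y^i)-A_i\bigr)\Delta x\,ds\Bigr\|
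  \le\tfrac32\omega L_{yx}\norm{\Delta x}^2.
\]
The algorithm provides the subgradients
\begin{equation}\label{eq:subgrad}
  -\tau_i^{-1}\Delta x-K_x(u^i)\in\partial G(x^{i+1}),\qquad
  -\sigma^{-1}\Delta y+K_y(\bar x^{i+1},y^i)\in\partial F^*(y^{i+1}).
\end{equation}
Insert them into \eqref{eq:growth} with $u=u^{i+1}$ and $u'=u^i$. Adding \eqref{eq:ga} to \eqref{eq:gc} and \eqref{eq:gb} to \eqref{eq:gd}, and using \eqref{eq:expand}, we get
\begin{align*}
  \ip{q-A_i^*y^i-\tau_i^{-1}\Delta x}{x^{i+1}}
    &\ge\tgG\norm{x^{i+1}}^2+\theta_x\norm p-\tfrac{\lambda_x}2\norm{\Delta x}^2,\\
  \ip{e-p+A_{i+1}x^{i+1}+\omega A_i\Delta x-\sigma^{-1}\Delta y}{y^{i+1}}
    &\ge\tgF\norm{y^{i+1}}^2+\theta_y\norm q-\tfrac{\lambda_y}2\norm{\Delta y}^2.
\end{align*}
Add $\omega^{-1}$ times the second inequality to the first. Use $2\ip{\Delta x}{x^{i+1}}=\norm{x^{i+1}}^2+\norm{\Delta x}^2-\norm{x^i}^2$, its analogue for $y$, and
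\[
  \ip{A_i\Delta x}{y^{i+1}}-\ip{A_ix^{i+1}}{y^i}=\ip{A_i\Delta x}{\Delta y}-\ip{A_ix^i}{y^i}.
\]
The result is
\begin{multline*}
  Q_i(u^i)-\Bigl[\Bigl(\frac1{2\tau_i}+\tgG\Bigr)\norm{x^{i+1}}^2
   +\frac1\omega\Bigl(\frac1{2\sigma}+\tgF\Bigr)\norm{y^{i+1}}^2
   -\frac1\omega\ip{A_{i+1}x^{i+1}}{y^{i+1}}\Bigr]\\
  \ge Q_i(\Delta u)-\frac{\lambda_x}2\norm{\Delta x}^2-\frac{\lambda_y}{2\omega}\norm{\Delta y}^2
   +\theta_x\norm p+\frac{\theta_y}\omega\norm q-\ip q{x^{i+1}}-\frac1\omega\ip{e-p}{y^{i+1}}.
\end{multline*}
By \eqref{eq:update}, the square bracket equals $\omega^{-1}Q_{i+1}(u^{i+1})$. Now apply \eqref{eq:coercive} to $Q_i(\Delta u)$ and the Cauchy--Schwarz inequality to the last two terms.
\end{proof}

\section{Local bounds on the iterates}\label{sec:local}

The starting point is restricted as in \cite[Assumption 5.2]{CMV}, where $r_x$ is called $r_{\max}$. Note that this restriction requires $\delta<\mu$.

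\begin{assumption}[initialization]\label{ass:init}
Let $\nu:=\omega\sigma/\tau_0$ and $r_x:=\bigl[2\delta^{-1}(\norm{x^0-\hx}^2+\nu^{-1}\norm{y^0-\hy}^2)\bigr]^{1/2}$. There are $r_y\ge r_x\sqrt{\nu\delta(1-\delta)/(\mu-\delta)}$ and $\delta_x,\delta_y>0$ such that
\[
  \nbB_1:=\B(\hx,r_x+\delta_x)\times\B(\hy,r_y+\delta_y)\subset\nbU
\]
and, for all $i$,
\begin{equation}\label{eq:init}
  2\tau_i\bigl(R_Kr_y+L_x(\hy)r_x\bigr)\le\delta_x,\qquad
  \sigma\bigl(R_K(r_x+\delta_x)+L_y(\hx)r_y\bigr)\le\delta_y.
\end{equation}
\end{assumption}

Put $\nbB_0:=\B(\hx,r_x)\times\B(\hy,r_y)$. A step from $\nbB_0$ cannot leave $\nbB_1$, and Lemma~\ref{lem:step} then shows that it ends in $\nbB_0$.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{ass:init}, for all $i$ we have $u^i\in\nbB_0$, $(\bar x^{i+1},y^i)\in\nbB_1$, and
\begin{equation}\label{eq:rate}
  \norm{x^i-\hx}^2\le\omega^i\frac{\tau_i}{\tau_0}r_x^2,\qquad\norm{y^i-\hy}^2\le\omega^ir_y^2.
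\end{equation}
\end{lemma}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:induction}
  u^i\in\nbB_1\qquad\text{and}\qquad Q_i(u^i-\hu)\le\omega^i\frac{\delta r_x^2}{2\tau_0}.
\end{equation}
For $i=0$, the inclusion follows from the definitions of $r_x$ and $r_y$. The inequality follows from $Q_0(x,y)\le Q_0(x,y)+Q_0(x,-y)=\tau_0^{-1}(\norm x^2+\nu^{-1}\norm y^2)$.

Assume \eqref{eq:induction}. Then \eqref{eq:coercive} and \eqref{eq:beta} give \eqref{eq:rate}, so $u^i\in\nbB_0$. Since $\hu$ is critical,
\begin{equation}\label{eq:fixed}
  \hx=\prox_{tG}(\hx-tK_x(\hu)),\qquad\hy=\prox_{tF^*}(\hy+tK_y(\hu))\qquad(t>0).
\end{equation}
With the nonexpansive map $R:=2\prox_{\tau_iG}-I$, we therefore have
\[
  2x^{i+1}-x^i=R\bigl(x^i-\tau_iK_x(u^i)\bigr)-\tau_iK_x(u^i),\qquad
  \hx=R\bigl(\hx-\tau_iK_x(\hu)\bigr)-\tau_iK_x(\hu).
\]
Subtracting, and using Assumption~\ref{ass:smooth} and \eqref{eq:init}, yields
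\[
  \norm{2x^{i+1}-x^i-\hx}\le r_x+2\tau_i\norm{K_x(u^i)-K_x(\hu)}\le r_x+\delta_x.
\]
Both $x^{i+1}$ and $\bar x^{i+1}$ lie between $x^i$ and $2x^{i+1}-x^i$, hence in $\B(\hx,r_x+\delta_x)$. Likewise, as $\prox_{\sigma F^*}$ is nonexpansive,
\[
  \norm{y^{i+1}-\hy}\le r_y+\sigma\norm{K_y(\bar x^{i+1},y^i)-K_y(\hu)}\le r_y+\delta_y.
\]
Thus $u^{i+1}$ and $(\bar x^{i+1},y^i)$ lie in the convex set $\nbB_1$, and Lemma~\ref{lem:step} applies with $z=\hu$. All four coefficients on the right of \eqref{eq:step} are nonnegative by \eqref{eq:rules} and \eqref{eq:beta}. This proves \eqref{eq:induction} for $i+1$.
\end{proof}

\section{Convergence results}\label{sec:conv}

We begin with weak convergence. Cases (a) and (b) below have the hypotheses of \cite[Theorem 6.1]{CMV} with (iia) and (iib), respectively. We omit its hypothesis (i), which asks that $u^i\wto z$ imply $K_{yx}(u^i)x\to K_{yx}(z)x$ for all $x$.

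\begin{theorem}[weak convergence]\label{thm:weak}
Let Assumptions~\ref{ass:smooth}, \ref{ass:growth}, and~\ref{ass:init} hold with
\begin{equation}\label{eq:weakconst}
  \xi_x=\gamma_G,\qquad\xi_y=\gamma_{F^*},\qquad\theta_x\ge2\rho_y,\qquad\theta_y\ge2\rho_x.
\end{equation}
Let $\omega=1$ and $\tau_i\equiv\tau$, where
\[
  \tau(\lambda_x+3L_{yx}\rho_y)<\delta\qquad\text{and}\qquad
  \sigma\Bigl(\frac{R_K^2\tau}{1-\mu}+\lambda_y\Bigr)\le1.
\]
Then the iterates are bounded, $\sum_i\norm{u^{i+1}-u^i}^2<\infty$, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\nabla K$ is weak-to-strong continuous on $\nbU$, every weak limit point of $\{u^i\}$ is critical.
\item Suppose that $\nabla K$ is weak-to-weak continuous on $\nbU$, and that \eqref{eq:growth} holds at every weak limit point $z$ of $\{u^i\}$, with constants that satisfy \eqref{eq:weakconst} and may depend on $z$. Then $\{u^i\}$ converges weakly to a critical point.
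\end{enumerate}
\end{theorem}

\begin{proof}
The rules \eqref{eq:rules} hold with $\tgG=\tgF=0$. By Lemma~\ref{lem:local}, the iterates stay in the weakly sequentially compact set $\nbB_0$, and Lemma~\ref{lem:step} applies at every step. For $z=\hu$, the right-hand side of \eqref{eq:step} is at least a fixed positive multiple of $\norm{u^{i+1}-u^i}^2$. Summing gives $\sum_i\norm{u^{i+1}-u^i}^2<\infty$. Now let $u^i\wto z\in\nbB_0$ along a subsequence.

\step{Step 1 (criticality).}
In case (a), $u^{i+1}$ and $(\bar x^{i+1},y^i)$ also tend weakly to $z$ along the subsequence. The subgradients in \eqref{eq:subgrad} thus converge strongly to $-K_x(z)$ and $K_y(z)$, so $z$ is critical.

In case (b) we use Minty's argument. By \eqref{eq:fixed} and nonexpansiveness, $x_t:=\prox_{tG}(z_x-tK_x(z))$ lies in $\B(\hx,r_x+\delta_x)$ for small $t>0$. As $t^{-1}(z_x-x_t)\in\partial G(x_t)+K_x(z)$, inequality \eqref{eq:ga} gives $(t^{-1}+\gamma_G)\norm{x_t-z_x}^2\le0$. Hence $x_t=z_x$ for small $t$, that is, $-K_x(z)\in\partial G(z_x)$. In the same way, \eqref{eq:gb} gives $K_y(z)\in\partial F^*(z_y)$.

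\step{Step 2 (uniqueness in case (b)).}
The two factors of $\nbB_0$ have diameters strictly less than $2\rho_x$ and $2\rho_y$, because $\delta_x,\delta_y>0$ and $\nbB_1\subset\nbU$. So \eqref{eq:step} and \eqref{eq:weakconst} provide $\varepsilon,C>0$ such that for all $i$,
\[
  Q_{i+1}(u^{i+1}-z)+\varepsilon\norm{p(u^{i+1};z)}+\varepsilon\norm{q(u^i;z)}
  \le Q_i(u^i-z)+C\norm{u^{i+1}-u^i}^2.
\]
The last term is summable and $Q_i\ge0$. Therefore the whole sequence $Q_i(u^i-z)$ has a finite limit $\ell(z)$, and $p(u^i;z)\to0$ and $q(u^i;z)\to0$. By \eqref{eq:pq} and weak-to-weak continuity, along the subsequence,
\[
  M_i(u^i-z)=\begin{pmatrix}
    \tau^{-1}(x^i-z_x)+K_x(x^i,z_y)-K_x(u^i)-q(u^i;z)\\
    \sigma^{-1}(y^i-z_y)+K_y(z_x,y^i)-K_y(u^i)-p(u^i;z)
  \end{pmatrix}\wto0.
\]
Let $z'$ be any weak limit point, and pass to the limit along the same subsequence in
\[
  Q_i(u^i-z')=Q_i(u^i-z)+\ip{M_i(u^i-z)}{z-z'}+Q_i(z-z').
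\]
By \eqref{eq:coercive}, we obtain $\ell(z')\ge\ell(z)+c\norm{z-z'}^2$ with $c=\frac12\min\{\delta/\tau,\beta\}>0$. The same holds with $z$ and $z'$ exchanged, so $z=z'$. A bounded sequence with only one weak limit point converges weakly.
\end{proof}

In case (a), convergence of the whole sequence needs a further hypothesis. Either of the following will do.

\begin{corollary}
In Theorem~\ref{thm:weak}\,\textup{(a)}, the iterates converge weakly to a critical point if \eqref{eq:growth} and \eqref{eq:weakconst} hold at every critical point in $\nbU$, or if $\nbU$ contains at most countably many critical points.
\end{corollary}

\begin{proof}
Under the first hypothesis, case (b) applies. Under the second, we use Ostrowski's connectedness argument. For any $v$, the bounded sequence $\ip{u^i}v$ has increments tending to zero, so its limit points form an interval. Each of them equals $\ip zv$ for a critical $z\in\nbU$. The interval is therefore countable, and hence a single point.
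\end{proof}

The rates can be read off from Lemma~\ref{lem:local}.

\begin{theorem}[convergence rates]\label{thm:rates}
Let Assumptions~\ref{ass:smooth}, \ref{ass:growth}, and~\ref{ass:init} hold, together with \eqref{eq:bounds} and \eqref{eq:theta}.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\tgG>0=\tgF$, $\omega=1$, and $\tau_{i+1}=\tau_i/(1+2\tgG\tau_i)$, then
\[
  \norm{x^N-\hx}^2\le\frac{r_x^2}{1+2\tgG\tau_0N}.
\]
\item If $\tgG,\tgF>0$, $\tau_i\equiv\tau$, $\sigma=\tau\tgG/\tgF$, and $\omega=(1+2\tgG\tau)^{-1}$, then
\[
  \norm{u^N-\hu}^2\le(r_x^2+r_y^2)\,\omega^N.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both choices satisfy \eqref{eq:update}, so \eqref{eq:rate} holds. In (a), $\tau_N^{-1}=\tau_0^{-1}+2\tgG N$.
\end{proof}

Part (b) contains \cite[Theorem 6.4]{CMV}. Indeed, the second bound on $\tau$ there is the inequality $\sigma\bigl(R_K^2\tau/(1-\mu)+\lambda_y/\omega\bigr)\le1$ solved for $\tau$, and this implies the second bound in \eqref{eq:bounds}. Part (a) is \cite[Theorem 6.3]{CMV}, except that the term $\lambda_y$ of \eqref{eq:bounds} is missing there. Proposition~\ref{prop:acc} shows that it cannot be omitted.

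\section{Counterexamples}\label{sec:ex}

In both examples, $\hu=0$, the remainders $p$ and $q$ vanish, and Assumptions~\ref{ass:smooth} and~\ref{ass:growth} hold on the whole space with
\[
  R_K=1,\qquad L_{yx}=\xi_x=\xi_y=\gamma_{F^*}=0,
\]
and arbitrary $\theta_x,\theta_y$. We take $\delta=\frac12$, $\mu=\frac34$, $\sigma=\omega=1$, and $\nbU=\B(0,\rho_x)\times\B(0,\rho_y)$. For any $u^0$, Assumption~\ref{ass:init} and the bounds $\theta_x\ge2\rho_y$, $\theta_y\ge2\rho_x$ are then met by choosing $r_y$, $\delta_x$, $\delta_y$, $\rho_x$, $\rho_y$, $\theta_x$, $\theta_y$ large enough, in this order.

\subsection{A circle of limit points}

In \cite{CMV}, uniqueness of the limit is drawn from Lemma 6.2, a version of Opial's lemma that asks for nonincreasing distances to only \emph{one} point of the target set. The sequence $(-1)^i$ with target set $\{-1,0,1\}$ refutes that lemma. The gap cannot be closed by another argument.

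\begin{proposition}\label{prop:spiral}
There is an instance with $X=\R^2$, $Y=\R$, and $K\in C^\infty$ that satisfies all hypotheses of \cite[Theorem 6.1]{CMV}, with \textup{(i)} and \textup{(iia)}, and in which $\{x^i\}$ accumulates at every point of the unit circle.
\end{proposition}

\begin{proof}
For $x=r(\cos\varphi,\sin\varphi)$ with $r>1$, put $t:=1/(r-1)$, $w:=t-\varphi$, and
\[
  f(x):=e^{-t}(2+\sin w-\cos w)+e^{-2t}.
\]
Put $f(x):=0$ for $r\le1$. As $r\downarrow1$, each derivative of $f$ is $O(t^ke^{-t})$ for some $k$, so $f\in C^\infty$. Its Hessian is bounded, since the first and second derivatives of $t$ and $\varphi$ are bounded for $r\ge2$. Take $G=F^*=0$, $K(x,y)=f(x)$, and $\tau=\frac1{10}$. Then $y^i$ is constant and $x^{i+1}=x^i-\tau\nabla f(x^i)$.

\step{Step 1 (the hypotheses).}
For $r>1$, the radial and angular components of $\nabla f$ are $a$ and $-b$, where
\[
  a=2t^2e^{-t}(1-\cos w+e^{-t}),\qquad b=r^{-1}e^{-t}(\cos w+\sin w).
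\]
We have $0<a\le6t^2e^{-t}<4$ and $b^2\le2t^2e^{-2t}\le a$, so $a^2+b^2\le5a$. Hence $\norm{\nabla f(x)}^2\le5\ip{\nabla f(x)}x$ on all of $\R^2$, and
\[
  \ip{\nabla f(x')}x\ge\tfrac15\norm{\nabla f(x')}^2-\norm{\nabla f(x')}\,\norm{x-x'}\ge-\tfrac54\norm{x-x'}^2.
\]
Thus \eqref{eq:growth} holds at $0$ with $\gamma_G=\lambda_y=0$ and $\lambda_x=\frac52$, and the step length bounds of Theorem~\ref{thm:weak} are met. Conditions (i) and (iia) hold because $K_{yx}=0$ and the dimension is finite.

\step{Step 2 (the radii).}
We attach the index $i$ to quantities evaluated at $x^i$, and start with $r_0>1$. In the polar frame at $x^i$, the point $x^{i+1}$ has components $(r_i-\tau a_i,\tau b_i)$. Therefore $r_{i+1}\ge r_i-\tau a_i$ and $r_{i+1}^2\le r_i^2-\tau a_i$. Since $\tau at\le\frac35t^3e^{-t}<\frac9{10}$, it follows that $r_{i+1}>1$ and
\begin{equation}\label{eq:dt}
  0<t_{i+1}-t_i\le\frac{\tau a_it_i^2}{1-\tau a_it_i}\le a_it_i^2.
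\end{equation}
Moreover, $\sum_ia_i<\infty$ and $a_i\ge2t_i^2e^{-2t_i}$, which forces $t_i\to\infty$, that is, $r_i\to1$.

\step{Step 3 (the angles).}
Choose the angles $\varphi_i\in\R$ so that
\begin{equation}\label{eq:dphi}
  \varphi_{i+1}-\varphi_i=\arctan\frac{\tau b_i}{r_i-\tau a_i}=\tau e^{-t_i}\bigl(\cos w_i+\sin w_i+o(1)\bigr).
\end{equation}
Here and below, the asymptotics refer to $t_i\to\infty$ and are uniform in $w_i$. Start with $\varphi_0=t_0$ large, so that $w_0=0$ and every $t_i$ is large. We claim that $w_i\le0$ for all $i$.

Otherwise $w_i\le0<w_{i+1}$ for some $i$. By \eqref{eq:dt} and \eqref{eq:dphi}, $|w_i|\le w_{i+1}-w_i=O(t_i^4e^{-t_i})$. Inserting this back into the same two formulas gives $t_{i+1}-t_i=o(e^{-t_i})$ and $\varphi_{i+1}-\varphi_i=(\tau+o(1))e^{-t_i}$. Hence $w_{i+1}<w_i$, a contradiction.

Consequently $\varphi_i\ge t_i\to\infty$, while $\varphi_{i+1}-\varphi_i\to0$ and $r_i\to1$. Every point of the unit circle is thus a limit point.
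\end{proof}

\subsection{The dual step length under acceleration}

\begin{proposition}\label{prop:acc}
Theorem~\ref{thm:rates}\,\textup{(a)} fails if the second bound in \eqref{eq:bounds} is weakened to $\sigma\tau_0R_K^2\le1-\mu$.
\end{proposition}

\begin{proof}
Let $X=Y=\R$, $G(x)=x^2/2$, $F^*=0$, and $K(x,y)=xy-3y^2$. Since $6yy'\ge-\frac32(y-y')^2$, the conditions \eqref{eq:growth} hold at $0$ with $\gamma_G=\lambda_x=1$ and $\lambda_y=3$. The weakened bounds allow $\tau_0=\frac14$, which gives $\tau_i=1/(4+2i)$ and
\[
  (1+\tau_i)x^{i+1}=x^i-\tau_iy^i,\qquad y^{i+1}=2x^{i+1}-x^i-5y^i.
\]
If $|x^i|\le|y^i|$, then $|x^{i+1}|\le|y^i|$ and $|y^{i+1}|\ge2|y^i|$. From $u^0=(0,1)$ we thus get $|y^i|\ge2^i$. Then $x^i-(1+\tau_i)x^{i+1}=\tau_iy^i$ is unbounded, and so is $\{x^i\}$.
\end{proof}

\section{Conclusion}

The local convergence theory of GPDPS follows from the single inequality \eqref{eq:step}. At the given critical point, it confines the iterates and yields the rates. At a weak limit point, it forces the Taylor remainders to zero and so makes the limit unique. Growth conditions at one critical point do not in general suffice for this last conclusion, even for a smooth problem in the plane.

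\end{document}
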